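\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\logit}{\operatorname{logit}}

\title{Certifying Classification Performance:\\ Finite-Sample ROC Confidence Bands of Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence band for the oracle ROC curve shows how far a classifier may be from the true class probabilities. Zheng, Yang and Song proposed a conformal band of this kind and stated that, given a consistent pilot estimator, it has asymptotic coverage at a random threshold. We show that this coverage can be arbitrarily close to zero, and we repair it under their assumptions. We then dispense with the pilot. If the class probability is Lipschitz in a given metric, our bands are valid at every sample size, for every classifier and every feature distribution. Their width adapts to the unknown error of the classifier. At a random threshold, we determine the minimax width up to a constant factor, for every compact metric space and every error level. For coverage at all thresholds simultaneously, we determine it up to logarithmic factors. For accurate classifiers the optimal width can be polynomially smaller than the minimax error of a pilot. The guarantees extend to test data from a shifted population.
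\end{abstract}

\section{Introduction}
The Receiver Operating Characteristic (ROC) curve records the true and false positive rates of a score as its threshold moves \citep{fawcett}. The best score is the conditional probability $\pi(x)=P(Y=1\mid X=x)$, and the curve it would produce on the test data is called the oracle curve. A band containing both this curve and that of a fitted classifier tells the user how much better fitting could change the picture. Existing methods provide (a) bands for the population curve of a fixed score \citep{campbell}, (b) bounds on the optimal area under the curve, given valid intervals for $\pi(x)$ \citep{li}, or (c) conformal bands for the oracle curve.

The last approach is due to \citet{zheng}. Their main result, Theorem 3.2, states that the band covers a randomly chosen point of the oracle curve with limiting probability at least $1-\alpha$. The method has since been compared with the bootstrap \citep{zheng25} and extended to graphs \citep{wu} and tensors \citep{chen}. The original theorem and both extensions calibrate against a pilot estimator of $\pi$ whose error is assumed negligible. Yet a nonparametric pilot may be much less accurate than the classifier it is used to judge. There is also a second difficulty: the band of \citet{zheng} can fail even with a perfect pilot.

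In this article we keep the target and the shape of that band, and change its calibration. We replace quantiles of the residual $\pi-p$, where $p$ is the classifier, by an upper confidence bound on its mean absolute value. The bound is computed from the labels of pairs of nearby individuals. Such pairs exist long before the sample is large enough to estimate $\pi$.

Several ingredients have earlier sources. Sizing a confidence set by estimating the error of its center is the method of \citet{robins}. \citet{barber} showed that intervals for $\pi(x)$ cannot shrink without assumptions when the features are continuous. The closest work to our calibration step is \citet{lee}, who use repeated feature values to obtain such intervals. For nearly uniform features on $K$ points, their length is the error of the fit plus $K^{1/4}n^{-1/2}$. We allow any feature distribution, and a further term then becomes unavoidable. This term is related to the $K^{2/3}$ sample complexity of testing whether two discrete distributions are equal \citep{valiant,chan}, and to tolerant versions of that problem \citep{dkw,canonne}. Our Chebyshev weights and moment matching adapt ideas from the estimation of unseen species \citep{osw,wuyang}.

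We make three contributions. First, we give a counterexample to Theorem 3.2 of \citet{zheng} and prove its conclusions for a corrected band under fewer assumptions. Second, we construct pilot-free bands with finite-sample coverage, both at a random threshold and at all thresholds at once. Third, we prove matching lower bounds. For example, let $\pi$ be $\beta$-H\"older on $[0,1]^d$ with $\beta\le1$, and let the classifier have unknown root mean squared error $\delta$. With $n$ calibration points, the optimal average width under their coverage criterion has exact order
\begin{equation}\label{eq:holder}
\delta+n^{-\frac{2\beta}{4\beta+d}}+\left\{\frac{\delta^2+n^{-1/2}}{n\log(e+n\delta^4)}\right\}^{\frac{\beta}{2\beta+d}} ,
\end{equation}
and one band attains it for all $\delta$.

Section 2 sets up the problem and gives the counterexample and the calibration step. Section 3 constructs the bands and states their coverage and optimality, first for iid and then for non-iid test data. The proofs are collected in Section 4. Section 5 works out examples, and Section 6 concludes.

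\section{Preliminaries}
\subsection{Problem setup and notations}
Observations are pairs $z=(x,y)\in\X\times\{0,1\}$ with $y\mid x\sim\mathrm{Ber}(\pi(x))$. A classifier $p:\X\to[0,1]$ is fitted on a training set $\D_{tr}$. We condition on $\D_{tr}$, so $p$ is an arbitrary fixed measurable function. There is also a calibration set $\D_{ca}$ of size $n$ and a test set $\D_{tst}$ of size $m$. Except in Section 3.2 we assume:
\begin{itemize}
\item[(A1)] The observations in $\D_{ca}$ and $\D_{tst}$ are iid from a law $P$ and independent of $\D_{tr}$.
\end{itemize}
Write $R=\pi-p$ for the residual, with $\|R\|_1=\E|R(X)|$ and $\|R\|_2^2=\E R(X)^2$.

For $k=0,1$, let $\mathcal I^k$ index the $m_k$ test points with label $k$. Statements about class $k$ are void when $m_k=0$. Define
\[
S_k(\lambda)=\frac1{m_k}\sum_{j\in\mathcal I^k}\one\{p(x_j)\ge\lambda\},\qquad
S_k^{(o)}(\lambda)=\frac1{m_k}\sum_{j\in\mathcal I^k}\one\{\pi(x_j)\ge\lambda\}.
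\]
Thus $S_1$ and $S_0$ are the true and false positive rates of the classifier, and $S_1^{(o)}$ and $S_0^{(o)}$ are those of the oracle. A \emph{band} is a family of intervals $CI^k_\lambda$, $\lambda\in[0,1]$, whose endpoints are nonincreasing in $\lambda$ and which always contain $S_k(\lambda)$. It may be randomized.

We consider two kinds of coverage. Let $\pi_{(1)}\ge\dots\ge\pi_{(m_k)}$ be the oracle scores in class $k$, and let $s$ be uniform on $\{1,\dots,m_k\}$. \emph{Coverage at a random threshold} means
\begin{equation}\label{eq:random}
P\big(s/m_k\in CI^k_{\pi_{(s)}}\big)\ge1-\alpha,\qquad k=0,1 .
\end{equation}
Without ties, $s/m_k=S_k^{(o)}(\pi_{(s)})$. So \eqref{eq:random} is the criterion of \citet{zheng}, with any ties broken at random. \emph{Simultaneous coverage} means
\begin{equation}\label{eq:simul}
P\big(S_k^{(o)}(\lambda)\in CI^k_\lambda\text{ for all }\lambda\in[0,1]\text{ and }k=0,1\big)\ge1-\alpha .
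\end{equation}
On this event the rectangles $CI^0_\lambda\times CI^1_\lambda$ cover the whole oracle ROC curve. We measure width by
\[
W_k(\lambda)=\frac{m_k}{m}\,|CI^k_\lambda|,\qquad \overline W_k=\int_0^1W_k(\lambda)\,d\lambda .
\]
The factor $m_k/m$ keeps the class prevalence out of the constants.

\subsection{Failure of calibration by residual quantiles}
Algorithm 1 of \citet{zheng} takes a pilot $\tilde\pi$ and computes the residuals $\logit\tilde\pi(x_i)-\logit p(x_i)$ of the calibration points in class $k$. With $\hat q_{lo}$ and $\hat q_{up}$ their empirical $\alpha/2$ and $1-\alpha/2$ quantiles, it returns the interval with endpoints
\begin{equation}\label{eq:old}
\frac1{m_k}\sum_{j\in\mathcal I^k}\one\{\logit p(x_j)+\hat q>\logit\lambda\},\qquad \hat q\in\{\hat q_{lo},\hat q_{up}\}.
\end{equation}
Their theorem assumes (A1), a Lipschitz distribution function for $\logit\pi-\logit p$ in each class, and consistency of the pilot in probability. It asserts \eqref{eq:random} in the limit $|\D_{tr}|,n\to\infty$.

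\begin{proposition}\label{prop:counter}
Let $0<\alpha\le1/2$ and $0<\tau<\alpha/8$. There are a logistic model and a classifier satisfying these assumptions with the following property. For every consistent pilot, including $\tilde\pi=\pi$, and all sufficiently large $m$, the probability in \eqref{eq:random} for the intervals \eqref{eq:old} and $k=1$ has limit superior at most $3\tau$.
\end{proposition}

A quantile ignores a small group of badly scored individuals, but that group can displace the curve at nearly every threshold. The original proof uses subadditivity of quantiles, which does not hold in general.

\subsection{Upper confidence bound for the mean residual}
Let $(\X,\dist)$ be a compact metric space. In place of a pilot we assume:
\begin{itemize}
\item[(B)] $|\pi(x)-\pi(x')|\le\dist(x,x')$ for all $x,x'\in\X$.
\end{itemize}
The choice $\dist(x,x')=L\|x-x'\|^\beta$ with $\beta\le1$ gives a H\"older condition. Nothing is assumed about the law of $X$ or about $p$.

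Let $\epsilon_K$ be the least radius for which $K$ closed balls cover $\X$. Fix a partition $\mathcal C_K$ of $\X$ into at most $K$ Borel cells of diameter at most $2\epsilon_K$. For $\delta\in[0,1]$ put
\begin{equation}\label{eq:rho}
\begin{gathered}
\ell=\log(e+n\delta^4),\qquad \tau_K=\frac{\sqrt K}{n}+\frac{K(\delta^2+n^{-1/2})}{n\ell},\\
\rho(n,\delta)^2=1\wedge\Big\{\delta^2+\min_{K\ge1}(\epsilon_K^2+\tau_K)\Big\}.
\end{gathered}
\end{equation}
This will be the optimal width. Two observations in a common cell of $\mathcal C_K$ receive the score
\[
H_K(z,z')=\{y-p(x)\}\{y'-p(x')\}+\big(|p(x)-p(x')|-2\epsilon_K\big)_+^2 .
\]
The first term detects a residual shared across the cell. The second detects variation of $p$ that $\pi$ cannot have. Cells of small probability rarely contain a pair, and we correct for this with weights. With $T_j$ the Chebyshev polynomials of the first kind and $q\ge1$ an integer, set
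\[
A_q(t)=\frac1q\sum_{j=1}^qT_j(1-t/q),\qquad g_q(i)=1-A_q^{(i)}(0),\quad i=0,1,2,\dots,
\]
where $A_q^{(i)}$ is the $i$th derivative.

\begin{algorithm}[H]
\caption{Upper confidence bound for $\|R\|_1$.}\label{alg:cert}
\begin{algorithmic}[1]
\REQUIRE $n\ge1$ observations, classifier $p$, level $\eta\in(0,1)$.
\STATE Draw $N\sim\mathrm{Poisson}(n/2)$. If $N>n$, return $\hat r=1$. Otherwise keep the first $N$ observations.
\FOR{$q=1,\dots,\lceil\log(en)\rceil$}
\STATE With $v_K=\sqrt{K\wedge n}/n$, choose $K$ to minimize $\Phi_q(K)=\epsilon_K^2+e^{5q}v_K\{1+K/(qn)\}$.
\STATE Let $N_c$ count the kept observations in cell $c\in\mathcal C_K$. Summing over ordered pairs, compute
\begin{align*}
\hat Q&=\frac2n\sum_{c:\,N_c\ge2}\frac{g_q(N_c-1)}{N_c-1}\sum_{i\ne j:\ x_i,x_j\in c}H_K(z_i,z_j),\\
r_q&=4\epsilon_K+\Big[40\Big(1+\frac K{qn}\Big)\Big(\hat Q_++\frac{170\,e^{5q}v_K}{\eta}\Big)\Big]^{1/2}.
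\end{align*}
\ENDFOR
\RETURN $\hat r=1\wedge\min_qr_q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cert}
Assume (B), and apply Algorithm \ref{alg:cert} to $n\ge1$ iid observations. Then $P(\hat r<\|R\|_1)\le\eta$. Moreover, whenever $\|R\|_2\le\delta\le1$,
\[
\E\hat r^2\le C_\eta\,\rho(n,\delta)^2,
\]
where $C_\eta$ depends only on $\eta$.
\end{theorem}

The algorithm does not use $\delta$. A poor classifier makes $\hat r$ large but does not affect its validity.

\section{Methodology}
\subsection{IID test data set}
Given a bound $\hat r$, define the offset $h_k=2m\hat r/(\alpha m_k)$ and the band
\begin{equation}\label{eq:band}
CI^k_\lambda=\Big[\frac1{m_k}\sum_{j\in\mathcal I^k}\one\{p(x_j)-h_k>\lambda\},\ \ \frac1{m_k}\sum_{j\in\mathcal I^k}\one\{p(x_j)+h_k\ge\lambda\}\Big].
\end{equation}
It has the form \eqref{eq:old}, with the shift applied on the probability scale.

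\begin{theorem}\label{thm:main}
Assume (A1), and let $n,m\ge1$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Let $\hat r\ge0$ be any statistic with $P(\hat r<\|R\|_1)\le\alpha/2$. Then the band \eqref{eq:band} satisfies \eqref{eq:random}. Also, with probability at least $1-\alpha$, for all $\lambda$, all $u>0$ and $k=0,1$,
\begin{equation}\label{eq:slack}
S_k(\lambda+u)-h_k/u\le S_k^{(o)}(\lambda)\le S_k(\lambda-u)+h_k/u .
\end{equation}
\item[(b)] Assume (B), and take $\hat r$ from Algorithm \ref{alg:cert} applied to $\D_{ca}$ with $\eta=\alpha/2$. Then (a) applies, and whenever $\|R\|_2\le\delta\le1$,
\[
\E\overline W_k\le C_\alpha\,\rho(n,\delta),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{itemize}
\end{theorem}

Part (a) also restores the conclusion of \citet{zheng} in their own setting, without (B).

\begin{corollary}\label{cor:pilot}
Assume (A1), and let $\tilde\pi:\X\to[0,1]$ be fitted on $\D_{tr}$ with $\|\tilde\pi-\pi\|_1\to0$ in probability. Fix any $\tau>0$ and take $\hat r=\tau+n^{-1}\sum_{\D_{ca}}|\tilde\pi(x_i)-p(x_i)|$. Once $|\D_{tr}|$ and $n$ are large enough, both conclusions of Theorem \ref{thm:main}(a) hold for every $m$, with probabilities also taken over $\D_{tr}$.
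\end{corollary}

Since probabilities are bounded, their consistency assumption implies the one here. No continuity of the residual law is needed. The band always contains the classifier's curve, for which they required a further condition on the signs of the residual quantiles.

Statement \eqref{eq:slack} is simultaneous, but it allows all the residual error to sit near any one threshold. The next algorithm bounds the error separately on dyadic ranges of the score. For $n\ge2$ let $J=\lceil\log_2n\rceil$ and $G=\lceil\log_2(8n/\alpha)\rceil$. Let $\mathcal J$ be the closed dyadic subintervals of $[0,1]$ of lengths $2^{-1},\dots,2^{-J}$. Let $\mathcal J(\lambda)$ consist of those $I\in\mathcal J$ whose distance from $\lambda$ lies in $[|I|,4|I|)$.

\begin{algorithm}[H]
\caption{Simultaneous band for the oracle true and false positive rates.}\label{alg:simul}
\begin{algorithmic}[1]
\REQUIRE $\D_{ca}$, $\D_{tst}$, classifier $p$, level $\alpha$.
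\STATE Take $G$ disjoint folds of $\D_{ca}$, each of size $\lfloor n/G\rfloor$.
\FOR{$I\in\mathcal J$}
\STATE In each fold, apply Algorithm \ref{alg:cert} with $\eta=1/2$ to the points with $p(x_i)\in I$, using the value $1$ if there are none. Let $\hat r_I$ be the largest of the $G$ outputs.
\STATE Let $m_I$ count the test points with $p(x_j)\in I$. Set $U_I=\min\{m_I,\ 2m_I\hat r_I/|I|+G\}$.
\ENDFOR
\STATE Let $U(\lambda)$ be the number of test points with $|p(x_j)-\lambda|<2^{1-J}$, plus $\sum_{I\in\mathcal J(\lambda)}U_I$.
\RETURN The intervals $[S_k(\lambda)\pm U(\lambda)/m_k]\cap[0,1]$, with each upper endpoint replaced by its infimum over $[0,\lambda]$ and each lower endpoint by its supremum over $[\lambda,1]$.
\end{algorithmic}
\end{algorithm}

The width at $\lambda$ depends on how many scores lie near $\lambda$. We bound it at thresholds where, for some $M\ge1$,
\begin{equation}\label{eq:margin}
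P(|p(X)-\lambda|\le t)\le Mt\quad\text{for all }t>0 .
\end{equation}
Coverage does not require this condition. For $w>0$ define $f(w)\ge0$ by
\[
f(w)^2=\frac{\delta^2}w+\min_{K\ge1}\Big\{\epsilon_K^2+\frac{\sqrt K}{nw}+\frac{K\delta^2}{nw^2}+\frac{K}{(nw)^{3/2}}\Big\},
\]
and let $w^*(n,\delta)$ be the largest $w\in(0,1]$ with $f(w)\ge w$. Apart from the logarithm and the cap at $1$, $f(w)$ is the rate \eqref{eq:rho} for a subpopulation of probability $w$.

\begin{theorem}\label{thm:simul}
Assume (A1) and (B). For all $n\ge2$ and $m\ge1$, Algorithm \ref{alg:simul} satisfies \eqref{eq:simul}. If $\|R\|_2\le\delta\le1$, then at every $\lambda$ satisfying \eqref{eq:margin},
\[
\E W_k(\lambda)\le C_\alpha(\log n)^3\{Mw^*(n,\delta)+1/m\}.
\]
\end{theorem}

The following theorem gives the matching lower bounds. A competing band may use the training data, here drawn from $P$, and may be tuned to $\delta$. It must keep its coverage at every law satisfying (B).

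\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for every compact metric space, $n\ge n_0$, $|\D_{tr}|\le n$, $\delta\in[0,1]$, $\alpha\le1/4$ and $k\in\{0,1\}$.
\begin{itemize}
\item[(a)] Let $100\le m\le n$ and $p\equiv1/2$. If a band satisfies \eqref{eq:random} for all laws obeying (B), then at some such law with $\|R\|_2\le\delta$,
\[
\E\overline W_k\ge c\,\rho(n,\delta).
\]
\item[(b)] Let $m=n$, and let $\X$ have diameter at least $1$. There are a classifier and a threshold $\lambda$ with the following property. If a band covers $S_k^{(o)}(\lambda)$ with probability at least $1-\alpha$ for all laws obeying (B), then at some such law satisfying $\|R\|_2\le\delta$ and \eqref{eq:margin} with $M=4$,
\[
\E W_k(\lambda)\ge c\,w^*(n,\delta)/\sqrt{\log n}.
\]
\end{itemize}
\end{theorem}

Thus the band \eqref{eq:band} is minimax at all error levels at once, within a factor depending only on $\alpha$. Algorithm \ref{alg:simul} is minimax up to logarithms, even among bands that are valid at a single fixed threshold.

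\subsection{Non-iid test data set}
For test data from another population, \citet{zheng} assume that each test point is iid with its calibration neighbors. We need no relation between the two populations. Drawing an ROC curve already requires test labels, and these can be reused for calibration.

\begin{corollary}\label{cor:shift}
Let $\D_{tst}$ be independent of $\D_{tr}$ and iid from any law satisfying (B). Define $\pi$, $R$ and \eqref{eq:margin} under that law, and use $\D_{tst}$ in place of $\D_{ca}$. Then Theorems \ref{thm:main} and \ref{thm:simul} hold with $n=m$.
\end{corollary}

This follows because the proofs of those theorems never use independence between the calibration and test sets.

\subsection{Extension to multi-label classification}
Suppose $y\in\{1,\dots,L\}$ and each class probability satisfies (B). The results apply to the binary outcome $\one\{y=l\}$ for each $l$. Running Algorithm \ref{alg:simul} at level $\alpha/L$ covers all $L$ one-versus-rest oracle curves on one event of probability at least $1-\alpha$. On that event, weighted averages of the bands cover the corresponding averages of the oracle rates, even if the weights depend on the data.

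\section{Proof of the theorems}
Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Proof of Proposition \ref{prop:counter}}
Let $X$ be uniform on $[0,1]$ and $\logit\pi(x)=x$. Both class densities of $X$ lie between $1/2$ and $2$. Let $F$ be the distribution function of $X$ given $Y=1$, and define
\[
\logit p(x)=x-\xi(x),\qquad \xi(x)=\tau\{F(x)-1/2\}-3\cdot\one\{F(x)\le\alpha/4\}.
\]
The logit residual $\xi$ is increasing, with slope at least $\tau/2$ away from its jump. It therefore has a bounded density in each class.

In class $1$ its $\alpha/2$ quantile is unique and equals $\tau(\alpha-1)/2$. For a consistent pilot, $\hat q_{lo}\ge-\tau/2$ with probability tending to one. On that event,
\[
\logit p(x)+\hat q_{lo}\ge x-\tau+3\cdot\one\{F(x)\le\alpha/4\}.
\]
At $\lambda=\pi(x)$, the lower endpoint in \eqref{eq:old} thus counts every positive test point with $x_j>x+\tau$ or $F(x_j)\le\alpha/4$. The oracle counts those with $x_j\ge x$. By the Glivenko--Cantelli theorem, the lower endpoint exceeds the oracle rate by at least
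\[
\min\{F(x),\alpha/4\}-2\tau-o_P(1),
\]
uniformly in $x$, where the remainder depends only on the test set and vanishes as $m\to\infty$. For a random positive test point, $F(x)$ is uniform. Since $\alpha/4>2\tau$, the limiting coverage is at most $2\tau+o(1)$ as $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:cert}}
\emph{Step 1: the weights.} For $N\sim\mathrm{Poisson}(t)$, Taylor's formula gives
\[
\phi(t):=\E g_q(N)=1-e^{-t}A_q(t).
\]
We claim that
\begin{equation}\label{eq:weights}
\tfrac1{10}(qt\wedge1)\le\phi(t)\le2,\qquad g_q(0)=0,\qquad |g_q(i)|\le e^q .
\end{equation}
For $t\le2q$ write $\vartheta=\arccos(1-t/q)$, so that $A_q(t)=q^{-1}\sum_{j=1}^q\cos j\vartheta\in[-1,1]$ and $\sin^2(\vartheta/2)=t/(2q)$. We use $0.6x\le\sin x\le x$ on $[0,1.6]$. If $q\vartheta\le3$, then
\[
1-A_q(t)=\frac2q\sum_{j=1}^q\sin^2(j\vartheta/2)\ge\frac2q\cdot0.36\cdot\frac{q^3}3\cdot\frac t{2q}=0.12\,qt .
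\]
If $q\vartheta>3$, the formula for the Dirichlet kernel gives $A_q(t)\le1/\{2q\sin(\vartheta/2)\}\le0.56$. Since $\phi\ge\min(1,1-A_q)$, the bounds on $\phi$ hold for $t\le2q$.

For $t>2q$ we have $|A_q(t)|\le\{2(t/q-1)\}^q\le e^{t/2}$, so $|1-\phi(t)|\le e^{-1}$. Finally, $A_q(0)=1$, and the identity $T_j^{(i)}(1)=\prod_{l=0}^{i-1}(j^2-l^2)/(2l+1)$ gives $|A_q^{(i)}(0)|\le q^i/i!$. This proves \eqref{eq:weights}.

\medskip
\emph{Step 2: the pair score.} Fix $q$ and its value of $K$. Let $\mu_c>0$ be the probability of cell $c$, and write $\E_c$ for expectation over independent draws $z,z'$ conditioned on that cell. Put $V=(|p(x)-p(x')|-2\epsilon_K)_+$ and
\[
\theta_c=\E_cH_K=(\E_cR)^2+\E_cV^2\in[0,2].
\]
By (B), $V\le|R(x)-R(x')|\le V+4\epsilon_K$. Also $\E_cR^2=(\E_cR)^2+\frac12\E_c\{R(x)-R(x')\}^2$. Hence
\[
\theta_c\le2\E_cR^2,\qquad \E_cR^2\le\theta_c+16\epsilon_K^2 .
\]
Let $t_c=n\mu_c/2$ and $Q=\sum_c\mu_c\theta_c\phi(t_c)$. By \eqref{eq:weights}, $Q\le4\|R\|_2^2$ and $\mu_c/\phi(t_c)\le10\{\mu_c+2/(qn)\}$. The Cauchy--Schwarz inequality now gives
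\begin{equation}\label{eq:L1}
\|R\|_1\le4\epsilon_K+\sum_c\mu_c\sqrt{\theta_c}\le4\epsilon_K+\Big[20\Big(1+\frac K{qn}\Big)Q\Big]^{1/2}.
\end{equation}

\emph{Step 3: mean and variance of $\hat Q$.} Extend the data to an infinite iid sequence, and for now use the Poisson number of observations even when it exceeds $n$. The cells are then independent, with $N_c\sim\mathrm{Poisson}(t_c)$. Dropping the subscript $c$, a cell contributes
\[
Z=Ng_q(N-1)\bar H\,\one\{N\ge2\}
\]
to $n\hat Q/2$, where $\bar H$ is the average of $H_K$ over its pairs. Since $g_q(0)=0$ and $\E\{Ng_q(N-1)\}=t\phi(t)$, we get $\E\hat Q=Q$.

We have $|H_K|\le2$ and $\E_c(H_K\mid z)=\{y-p(x)\}\E_cR+\E_c(V^2\mid x)$. The latter has second moment at most $2\theta$, because $V\le1$. The variance formula for a U-statistic therefore gives $N^2\Var(\bar H\mid N)\le8N\theta+16$ for $N\ge2$. Thus
\[
\E\Var(Z\mid N)\le e^{2q}(8\theta t+16)(t\wedge1).
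\]
Next, $\E(Z\mid N)=\theta Ng_q(N-1)$. For $t\le1$,
\[
\Var\{Ng_q(N-1)\}\le e^{2q}\E(N^2\one\{N\ge2\})\le2e^{2q}t^2 .
\]
For $t>1$, use that $g_q(i)=1$ when $i>q$. Then $Ng_q(N-1)$ differs from $N$ by at most $(q+1)e^q\le e^{2q}$, so its variance is at most $4e^{4q}t$. As $\theta^2\le2\theta$, in both cases $\Var Z\le16e^{4q}(\theta t+1)(t\wedge1)$.

Now $\sum_c\theta_ct_c(t_c\wedge1)\le5nQ$ and $\sum_c(t_c\wedge1)\le K\wedge n$. Since $v_K\ge1/n$,
\begin{equation}\label{eq:var}
\Var\hat Q\le e^{4q}(320\,Qv_K+64\,v_K^2).
\end{equation}

\emph{Step 4: validity.} Put $\Gamma=e^{5q}/\eta$. By \eqref{eq:var} and Chebyshev's inequality, with probability at least $1-2^{-q}\eta$,
\[
Q-\hat Q\le\sqrt{320\Gamma Qv_K}+8\sqrt\Gamma\,v_K\le Q/2+168\,\Gamma v_K .
\]
On this event \eqref{eq:L1} gives $r_q\ge\|R\|_1$. A union bound over $q$ proves validity. Returning $1$ when the Poisson draw exceeds $n$ preserves it, since $\|R\|_1\le1$.

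\medskip
\emph{Step 5: size.} Take the least $q\ge1$ with $\delta^2\sqrt n\le e^{5q}$. It is among those tried, and it satisfies $e^{5q}\le e^5(1+\delta^2\sqrt n)$ and $\ell\le11q$. By \eqref{eq:var}, $\E\hat Q_+\le C(\delta^2+e^{5q}v_K)$. The quantity $\delta^2K/(qn)$ is at most $\delta^2$ if $K\le n$, and at most $\Phi_q(K)$ if $K>n$. Hence
\[
\E r_q^2\le C_\eta\Big\{\delta^2+\min_K\Phi_q(K)\Big\}.
\]
For every $K$ we have $v_K\le\min(\sqrt K/n,\,n^{-1/2})$, and so $\Phi_q(K)\le C(\epsilon_K^2+\delta^2+\tau_K)$. Finally, $\hat r\le1$, and the Poisson draw exceeds $n$ with probability at most $2/n\le2\rho(n,\delta)^2$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:pilot}}
Let $p_{(1)}\ge\dots\ge p_{(m_k)}$ be the classifier's scores in class $k$. Then
\begin{equation}\label{eq:sort}
\sum_{i=1}^{m_k}|\pi_{(i)}-p_{(i)}|=m_k\int_0^1|S_k^{(o)}(\lambda)-S_k(\lambda)|\,d\lambda\le\Sigma:=\sum_{\D_{tst}}|R(x_j)| .
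\end{equation}
Suppose $|\pi_{(i)}-p_{(i)}|\le h_k$. At $\lambda=\pi_{(i)}$, the upper endpoint of \eqref{eq:band} is then at least $i/m_k$ and the lower endpoint is at most $(i-1)/m_k$. So rank $i$ is covered.

If $\|R\|_1=0$, part (a) is immediate. Otherwise, on the event $\hat r\ge\|R\|_1$, inequality \eqref{eq:sort} bounds the fraction of uncovered ranks by
\[
\frac{\Sigma}{m_kh_k}\le\frac\alpha2\cdot\frac{\Sigma}{m\|R\|_1}.
\]
The right side has expectation $\alpha/2$, which proves \eqref{eq:random}.

By Markov's inequality and a union bound, $\Sigma\le2m\hat r/\alpha=m_kh_k$ with probability at least $1-\alpha$. On that event at most $m_kh_k/u$ test points have $|R(x_j)|>u$, which gives \eqref{eq:slack}.

Integrating \eqref{eq:band} gives $\overline W_k\le2h_km_k/m=4\hat r/\alpha$. Part (b) now follows from Theorem \ref{thm:cert}.

For the corollary, $\|R\|_1\le\|\tilde\pi-p\|_1+\|\tilde\pi-\pi\|_1$. Hoeffding's inequality then gives
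\[
P(\hat r<\|R\|_1)\le e^{-n\tau^2/2}+P(\|\tilde\pi-\pi\|_1>\tau/2)\to0 .
\]
Average the argument for (a) over $\D_{tr}$. \qed

\subsection{Proof of Theorem \ref{thm:simul}}
\emph{Coverage.} Let $\mu_I=P(p(X)\in I)$, discard intervals with $\mu_I=0$, and put $r_I=\E(|R(X)|\mid p(X)\in I)$. The conditional law given $p(X)\in I$ satisfies (B). By Theorem \ref{thm:cert} and independence of the folds, $P(\hat r_I<r_I)\le2^{-G}$.

Let $Z_I$ count the test points with $p(x_j)\in I$ and $|R(x_j)|\ge|I|$. Given $m_I$, it is binomial with mean at most $m_Ir_I/|I|$. A binomial variable $Z$ satisfies $\E e^Z\le e^{2\E Z}$, so
\[
P(Z_I>2m_Ir_I/|I|+G)\le e^{-G}.
\]
Since $|\mathcal J|\le4n$, with probability at least $1-\alpha$ we have $Z_I\le U_I$ for all $I$.

Fix any $\lambda$ and a test point with $|p(x_j)-\lambda|\ge2^{1-J}$. Choose the dyadic length $t$ with $2t\le|p(x_j)-\lambda|<4t$. A dyadic interval $I$ of length $t$ containing $p(x_j)$ belongs to $\mathcal J(\lambda)$. If $p$ and $\pi$ classify this point differently at $\lambda$, then $|R(x_j)|\ge t$, so the point is counted in $Z_I$. Hence $m_k|S_k^{(o)}(\lambda)-S_k(\lambda)|\le U(\lambda)$ for all $\lambda$ and $k$. The last step of the algorithm keeps every nonincreasing curve that lies in all the intervals, including $S_k$ and $S_k^{(o)}$.

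\medskip
\emph{Width.} The function $f$ is nonincreasing and $wf(w)$ is nondecreasing, so $f$ is continuous. Also $f(w)^2\ge1/(nw)$. It follows that $w^*\ge n^{-1/3}$, and that $f(w^*)=w^*$ if $w^*<1$. We may assume $n\ge G$, since otherwise $n$ is bounded in terms of $\alpha$.

Given $p(X)\in I$, the residual has $L_2$ norm at most $\delta'=1\wedge(\delta/\sqrt{\mu_I})$. If a fold has $n'\ge n\mu_I/(4G)$ points with score in $I$, then $\rho(n',\delta')^2\le(4G)^{3/2}f(\mu_I)^2$. By Chebyshev's inequality, it has fewer with probability at most $8G/(n\mu_I)\le8Gf(\mu_I)^2$. Apply Theorem \ref{thm:cert} and bound the maximum over folds by a sum to get
\[
\E\hat r_I^2\le CG^{5/2}f(\mu_I)^2 .
\]
Let $I\in\mathcal J(\lambda)$ have length $t$. By \eqref{eq:margin}, $\mu_I\le5Mt$. If $t\le w^*$ or $\mu_I\le1/m$, then $\E U_I/m\le\mu_I\le5Mw^*+1/m$. Otherwise $\E(m_I/m)^2\le2\mu_I^2$, and the Cauchy--Schwarz inequality gives
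\[
\frac{\E U_I}m\le CG^{5/4}\frac{\mu_If(\mu_I)}t+\frac Gm\le CG^{5/4}Mf(5Mt)+\frac Gm\le CG^{5/4}Mw^*+\frac Gm .
\]
The set $\mathcal J(\lambda)$ has at most $8J$ members, and the remaining term of $U(\lambda)/m$ has mean at most $2M/n$. Since $W_k(\lambda)\le2U(\lambda)/m$, the bound follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We first show that a residual of size $a$ on most of the population cannot be told apart from an error of at most $\delta$. Write $\mu_+=P(\pi(X)=1/2+a)$.

\begin{lemma}\label{lem:hide}
There are absolute constants $c_0\in(0,1/100]$ and $n_1$ with the following property. Let $n\ge n_1$, $K\ge1$, $\delta\in[0,1]$ and $0<a\le c_0\{1\wedge(\delta^2+\tau_K)^{1/2}\}$. On any $K$ feature points there are priors $\Pi_0$ and $\Pi_1$ over laws with $\pi\in\{1/2,1/2\pm a\}$ such that:
\begin{itemize}
\item[(i)] $\|\pi-1/2\|_2\le\delta$ with $\Pi_0$-probability at least $0.99$;
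\item[(ii)] $\E_{\Pi_1}\mu_+\ge0.45$;
\item[(iii)] the two mixture laws of $3n$ observations are within total variation distance $0.05$.
\end{itemize}
\end{lemma}

\begin{proof}
We will fix a large absolute constant $C_1$ and then a small one $c_1$. If $K<C_1n\ell$, the second term of $\tau_K$ is at most $C_1\delta^2+\sqrt{C_1K}/n$. So for small enough $c_0$, one of the following three cases applies. To \emph{perturb} a point means to set $\pi=1/2\pm a$ there with an independent fair sign. Unperturbed points have $\pi=1/2$.

\medskip
\emph{Case 1: $a\le\delta$.} Let both priors be concentrated on one law with $\pi\equiv1/2+a$.

\medskip
\emph{Case 2: $a^2\le c_1\sqrt K/n$.} We use the random-sign construction of \citet{paninski}. Let $X$ be uniform on the points. Perturb none of them under $\Pi_0$ and all of them under $\Pi_1$. With independent signs $\sigma_1,\dots,\sigma_K$, the $\chi^2$ divergence between the mixtures satisfies
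\[
1+\chi^2=\E\Big(1+\frac{4a^2}K\sum_{i=1}^K\sigma_i\Big)^{3n}\le\exp(72n^2a^4/K)\le\exp(72c_1^2).
\]
This gives (iii), and (i) and (ii) are immediate.

\medskip
\emph{Case 3: $K\ge C_1n\ell$ and $a^2\le c_1K(\delta^2+n^{-1/2})/(n\ell)$.} Put
\[
B=\lceil\ell\rceil,\qquad t_0=200n/K\le1/B,\qquad \Lambda=Kt_0^2/2 .
\]
If $n\delta^4<1$, let $\omega=0$. Otherwise let $\omega=\omega_+-\omega_-$ be a signed measure on $[1/B,2B]$, of total variation at most $C$, such that
\begin{equation}\label{eq:match}
\int e^{-t}t^j\,d\omega(t)=e^{-t_0}t_0^j,\qquad 0\le j\le16B .
\end{equation}

To see that $\omega$ exists, let $E(t)$ be the Taylor polynomial of $e^{-t}$ of degree $16B$. On $[0,2B]$ we have $|e^tE(t)-1|\le e^{2B}(e/8)^{16B}\le1/2$. Recall Chebyshev's extremal inequality: a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_D(1+u)\le e^{D\sqrt{2u}}$ at distance $u$ from that interval. For a polynomial $A$ of degree at most $16B$, apply it to $EA$ after rescaling $[1/B,2B]$. Here $D=32B$ and $u\le2/B^2$, so
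\[
|e^{-t_0}A(t_0)|\le3e^{64}\sup_{1/B\le t\le2B}|e^{-t}A(t)| .
\]
The Hahn--Banach and Riesz representation theorems now give $\omega$.

Let $\mathsf D_t$ be the unit mass at $t$. Each of the $K$ points independently draws a type and an intensity $t$ according to $K^{-1}$ times the measures below. Leftover probability is assigned to intensity $0$.
\begin{center}
\begin{tabular}{lll}
\hline
Type & Measure & Perturbed under\\
\hline
light & $\Lambda t^{-2}\mathsf D_{t_0}=(K/2)\mathsf D_{t_0}$ & $\Pi_1$\\
negative & $\Lambda t^{-2}\omega_-$ & $\Pi_1$\\
positive & $\Lambda t^{-2}\omega_+$ & $\Pi_0$\\
heavy & $\{n/(2B)\}\mathsf D_{2B}$ & neither\\
\hline
\end{tabular}
\end{center}
The last three measures have total mass at most $C\Lambda B^2+n\le K/2$ for large $C_1$, so the draw is well defined. The law of $X$ is proportional to the intensities, and is arbitrary if they all vanish.

The light points have total intensity at least $90n$ with probability $1-o(1)$ as $n\to\infty$, uniformly in the other parameters. The positive and negative points have expected total intensity at most $C\Lambda B\le Cn^2\ell/K\le n$. The heavy points have expected total intensity $n$. Hence the light points carry expected probability at least $0.9$, which gives (ii).

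If $\omega=0$, then (i) is immediate. Otherwise $n^{-1/2}\le\delta^2$. On the event that the light intensity is at least $90n$, the $\Pi_0$-expectation of $\|\pi-1/2\|_2^2$ is at most $Ca^2n\ell/K\le Cc_1\delta^2$. Markov's inequality gives (i).

For (iii), first observe at each point a $\mathrm{Poisson}(t)$ number $N$ of labels. Under either mixture, the $K$ records are iid. Given $N$, the labels at an unperturbed point have the uniform law $\mathsf U_N$. Let $\mathsf M_N$ be their law at a perturbed point. Then $\mathsf M_N=\mathsf U_N$ for $N\le1$, and
\[
\chi^2(\mathsf M_N,\mathsf U_N)=\tfrac12\{(1+4a^2)^N+(1-4a^2)^N\}-1\le16a^42^N .
\]
On records of length $N\ge2$, the two laws differ by $K^{-1}\gamma_N(\mathsf M_N-\mathsf U_N)$, where
\[
\gamma_N=\frac\Lambda{N!}\int e^{-t}t^{N-2}\,d(\mathsf D_{t_0}-\omega)(t),\qquad |\gamma_N|\le\frac{C\Lambda(2B)^{N-2}}{N!}.
\]
The heavy type ensures that each law is at least $K^{-1}ne^{-2B}(2B)^{N-1}\mathsf U_N/N!$ on these records. So the $\chi^2$ divergence for one record satisfies
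\begin{equation}\label{eq:chi}
K\chi^2\le C\,\frac{\Lambda^2a^4}{n}\cdot e^{2B}\sum_{N\ge2:\,\gamma_N\ne0}\frac{(4B)^N}{N!}.
\end{equation}
By the assumption of this case, $\Lambda^2a^4/n\le Cc_1^2(1+n\delta^4)\le Cc_1^2e^B$. If $\omega=0$, then $B\le2$ and \eqref{eq:chi} is at most $Cc_1^2$. Otherwise \eqref{eq:match} leaves only terms with $N>16B$, and
\[
e^{2B}\sum_{N>16B}\frac{(4B)^N}{N!}\le e^{2B-16B+4eB}\le e^{-3B}.
\]
Again \eqref{eq:chi} is at most $Cc_1^2$. The $\chi^2$ divergence for all $K$ records is therefore at most $\exp(Cc_1^2)-1$.

Under either prior, there are at least $3n$ observations in total with probability $1-o(1)$. Given the law and the total count, the observations in random order are iid from that law. Keeping the first $3n$ proves (iii).
\end{proof}

\emph{Choice of points.} We claim that for some $K\ge1$ there are $K$ points of $\X$ with
\begin{equation}\label{eq:pack}
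\text{pairwise distances at least }\rho/3,\qquad \rho^2\le3(\delta^2+\tau_K),
\end{equation}
where $\rho=\rho(n,\delta)$. Let $K^*$ be the least $K$ with $\epsilon_K^2\le\tau_K$, so that $\rho^2\le\delta^2+2\tau_{K^*}$. If $K^*=1$ or $\delta^2\ge\tau_{K^*}$, a single point suffices. Otherwise, greedy selection of farthest points yields $K^*$ points at pairwise distances at least $\epsilon_{K^*-1}$. These work because
\[
\epsilon_{K^*-1}^2>\tau_{K^*-1}\ge\tau_{K^*}/2\ge\rho^2/6 .
\]
If $a\le\rho/6$, every $\pi$ in Lemma \ref{lem:hide} is $1$-Lipschitz on these points. By McShane's extension followed by truncation to $[0,1]$, it extends to a function on $\X$ satisfying (B).

\medskip
\emph{Part (a).} Apply the lemma with $a=c_0\rho/2$. Let $\mathcal E$ be the event that $m_k\ge m/20$ and that the upper endpoint of $CI^k_{1/2+a}$ is at least $0.05$.

Given the law, a draw from class $k$ has $\pi=1/2+a$ with probability at least $(0.49/0.51)\mu_+\ge0.96\mu_+$. Also $P(s/m_k<0.05)\le0.05$, and Hoeffding's inequality gives $P(m_k<m/20)\le0.001$. By (ii) and \eqref{eq:random}, the probability of $\mathcal E$ under the $\Pi_1$ mixture is at least
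\[
0.96\cdot0.45-0.002-0.05-\alpha\ge0.13 .
\]
The band uses at most $3n$ observations. By (iii) and (i), some law with $\|R\|_2\le\delta$ therefore has $P(\mathcal E)\ge0.05$.

For $\lambda\in(1/2,1/2+a]$ the band contains $S_k(\lambda)=0$. On $\mathcal E$ its upper endpoint there is at least $0.05$, by monotonicity. Hence $\overline W_k\ge a/400$ on $\mathcal E$, which proves (a).

\medskip
\emph{Part (b).} For a small absolute constant $c_2$, put
\[
a=c_2w^*/\sqrt{\log n},\qquad n'=\lceil2na\rceil,\qquad \delta'=1\wedge(\delta/\sqrt a).
\]
Since $w^*\ge n^{-1/3}$, we have $na\to\infty$ uniformly. For large $n$ we thus have $n'\le3na\le n$. Comparing definitions and using $f(a)\ge f(w^*)\ge w^*$ gives
\[
\rho(n',\delta')^2\ge1\wedge\frac{f(a)^2}{6\log(e+n)}\ge\frac{(w^*)^2}{6\log(e+n)} .
\]
Choose $c_2$ so that $a\le c_0\rho(n',\delta')/3$.

Take the points \eqref{eq:pack} for $(n',\delta')$. Of two points of $\X$ at distance at least $1$, one, say $x_0$, is at distance at least $1/2$ from at least half of them. Keep those points. Halving $K$ reduces $\tau_K$ by at most a factor $2$, so the lemma applies to the kept points with $(n',\delta',a)$.

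Mix each law from the lemma, with weight $a$, with an atom of weight $1-a$ at $x_0$, where $\pi(x_0)=1/4$. Again $\pi$ extends to satisfy (B). Set $p(x_0)=1/4$, $p=1/2$ elsewhere, and $\lambda=1/2+a$. Then \eqref{eq:margin} holds with $M=4$, and $S_k(\lambda)=0$. By (i), $\|R\|_2^2\le a\delta'^2\le\delta^2$ with $\Pi_0$-probability at least $0.99$. Among $3n$ observations, at most $3n'$ avoid $x_0$ with probability $1-o(1)$. So the two mixtures are within total variation distance $0.05+o(1)$.

By (ii), the component from the lemma has $\mu_+\ge0.05$ with $\Pi_1$-probability at least $0.4$. In that case $m_kS_k^{(o)}(\lambda)$ is binomial with mean at least $0.024na$, and it exceeds $na/100$ with probability $1-o(1)$. Coverage at $\lambda$ therefore forces $W_k(\lambda)\ge a/100$ with probability at least $0.4-\alpha-o(1)$ under the $\Pi_1$ mixture. For large $n$, the same event has probability at least $0.05$ under some law from $\Pi_0$ with $\|R\|_2\le\delta$. This proves (b). \qed

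\section{Examples}
We evaluate the rates analytically to show the effects of sample size and model bias.

\subsection{Example 1: Sample size}
Let $\X$ consist of $K$ categories at mutual distance $1$. Then (B) always holds, so the bands are distribution-free, and
\[
\rho(n,\delta)^2\asymp1\wedge(\delta^2+\tau_K).
\]
If $\delta=O(n^{-1/4})$, valid bands of vanishing average width exist exactly when $K=o(n^{3/2})$. A pilot can be uniformly consistent only when $K=o(n)$. Between these two ranges the oracle curve can be certified although no pilot can be trusted. Letting $K$ grow faster shows that some quantitative assumption such as (B) is needed for finite-sample bands to shrink.

\subsection{Example 2: Classification model bias}
Let $\X=[0,1]^d$ and $\dist(x,x')=L\|x-x'\|^\beta$, with fixed $L\ge1$ and $0<\beta\le1$. Then $\epsilon_K\asymp K^{-\beta/d}$, and \eqref{eq:rho} has order \eqref{eq:holder}. For $d\le4\beta$ this is $\delta+n^{-2\beta/(4\beta+d)}$. For $d>4\beta$ there are three regimes.
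\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Classifier error & Optimal average width\\
\hline
$\delta\le n^{-1/4}$ & $n^{-3\beta/(4\beta+2d)}$\\
$n^{-1/4}\le\delta\le(n\log n)^{-\beta/d}$ & $[\delta^2/\{n\log(e+n\delta^4)\}]^{\beta/(2\beta+d)}$\\
$\delta\ge(n\log n)^{-\beta/d}$ & $\delta$\\
\hline
\end{tabular}
\end{center}
The minimax error of a pilot is of order $n^{-\beta/(2\beta+d)}$ \citep{stone}. For $\beta=1$, $d=3$ and a classifier with $\delta\asymp n^{-1/2}$, that error is $n^{-1/5}$, while our band has average width $n^{-2/7}$. For $d=10$ the two rates are $n^{-1/12}$ and $n^{-1/8}$. The rate for simultaneous coverage is
\[
w^*(n,\delta)\asymp\delta^{2/3}+n^{-\frac{2\beta}{6\beta+d}}+n^{-\frac{3\beta}{7\beta+2d}}+(\delta^2/n)^{\frac{\beta}{4\beta+d}} .
\]

\section{Conclusion}
Residual quantiles do not control the oracle ROC curve, but an upper bound on the mean absolute residual does. Computing that bound from pairs of nearby labels gives finite-sample bands for any classifier, with iid or shifted test data. The width is minimax up to a constant at a random threshold, and up to logarithms when all thresholds are covered.

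The pilot-free results require a known metric in (B). The numerical constants in Algorithm \ref{alg:cert} were chosen for short proofs and are conservative, and we have not assessed the bands by simulation. Sharper constants, the exact logarithmic factor for simultaneous coverage, and the use of smoothness beyond Lipschitz continuity are left for future work.

\begin{thebibliography}{99}
\bibitem[Barber(2020)]{barber} Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.} 14, 3487--3524.
\bibitem[Campbell(1994)]{campbell} Campbell, G. (1994). Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. \emph{Stat. Med.} 13, 499--508.
\bibitem[Canonne et al.(2022)]{canonne} Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. \emph{Proc. COLT}.
\bibitem[Chan et al.(2014)]{chan} Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.
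\bibitem[Chen et al.(2026)]{chen} Chen, E., Li, J., Zheng, Z. and Pei, J. (2026). Dual-channel tensor neural networks: Finite-sample theory and conformal structure selection. arXiv:2605.19122.
\bibitem[Daskalakis et al.(2018)]{dkw} Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? \emph{Proc. SODA}.
\bibitem[Fawcett(2006)]{fawcett} Fawcett, T. (2006). An introduction to ROC analysis. \emph{Pattern Recognit. Lett.} 27, 861--874.
\bibitem[Lee and Barber(2021)]{lee} Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: Discrete, continuous, and in between. \emph{Proc. NeurIPS}. arXiv:2105.14075.
\bibitem[Li and Engelhard(2026)]{li} Li, Y. and Engelhard, M. M. (2026). Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). arXiv:2602.04775.
\bibitem[Orlitsky et al.(2016)]{osw} Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
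\bibitem[Paninski(2008)]{paninski} Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 4750--4755.
\bibitem[Robins and van der Vaart(2006)]{robins} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
\bibitem[Stone(1982)]{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem[Valiant(2011)]{valiant} Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 1927--1968.
\bibitem[Wu et al.(2025)]{wu} Wu, Y., Yang, B., Chen, E., Chen, Y. and Zheng, Z. (2025). Conditional prediction ROC bands for graph classification. \emph{Proc. AISTATS}, PMLR 258, 2458--2466.
\bibitem[Wu and Yang(2019)]{wuyang} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
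\bibitem[Zheng et al.(2024)]{zheng} Zheng, Z., Yang, B. and Song, P. (2024). Quantifying uncertainty in classification performance: ROC confidence bands using conformal prediction. arXiv:2405.12953.
\bibitem[Zheng et al.(2025)]{zheng25} Zheng, Z., Yang, B. and Song, P. (2025). Classification uncertainty quantification: A comparison between bootstrap and conformal ROC confidence bands. \emph{Statist. Sinica}, doi:10.5705/ss.202025.0127.
\end{thebibliography}

\end{document}
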